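# Sharp Limits for One-Sided Confidence Regions in Logistic and Generic Poisson Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the maximum likelihood estimate does not exist in a logistic or Poisson regression, some responses are fitted exactly, on the boundary of their range. Let $D$ be the total distance between these responses and their true means. The one-sided confidence regions of Geyer (2009) assert that $D<\log(1/\alpha)$, whatever the number $d$ of parameters. We determine what can be asserted. For fixed $\alpha$, the smallest bound on $D$ that holds with probability $1-\alpha$ in every logistic regression is $d+O(\sqrt d)$. For Poisson regressions with model matrix in general position it is $\kappa d+O(\sqrt d)$, where $\kappa=0.5409\ldots$ is an explicit constant. The lower bounds come from polynomial regression and constrain every confidence procedure. The matching upper bounds are explicit and free of the sample size. They rest on a weighted upper bound theorem for convex polytopes, which we prove. For unrestricted Poisson model matrices we show only that the constant lies between $\kappa$ and one.

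## 1. Introduction

A fitted probability of zero or one, or a fitted count of zero, raises the question of how far from that extreme the truth may be. Geyer [8] answered with a one-sided confidence region, later used by Eck and Geyer [5]. A generic direction of recession (GDOR) picks out the components of the response that are fitted on the boundary. A parameter value is retained only if it gives probability more than $\alpha$ to these components taking their observed values.

This calibration is right for a direction specified in advance. But the GDOR is found from the data, and with many parameters there are many directions to find. This article computes the worst-case cost of that search, including its leading constant.

Let $D$ be the sum of $|y_i-\mu_i|$ over the components fitted on the boundary, where $\mu_i$ is the true mean. Write $\lambda=\log(1/\alpha)$ and

$$
\kappa=\max_{0<p<1}\frac{1-p^2}{2p}\,\log\frac1{1-p}=0.5409\ldots. \tag{1}
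$$

The region of [8] contains the truth only if $D<\lambda$. Our results for $d$ parameters are as follows.

| Class of models | In some model, with high probability | In every model, with probability at least $1-\alpha$ |
|---|---|---|
| Logistic, any model matrix | $D\ge d-O(\sqrt d)$ | $D\le d+2\sqrt{d\lambda}+2\lambda$ |
| Poisson, general position | $D\ge\kappa d-O(\sqrt d)$ | $D\le\kappa d+\sqrt{2d\lambda}+\lambda$ |

The examples behind the middle column are elementary. Most of the work goes into showing that no other model matrix in the class, and no pattern of unequal means, is worse. For this we need an inequality about random faces of a polytope whose vertices carry arbitrary weights (Theorem 2).

## 2. Examples

### 2.1. A Logistic Regression Example

Take 30 Bernoulli responses, 20 covariates in general position, and all regression coefficients zero. By Cover's formula [4], the data are completely separated with probability

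$$
\operatorname{pr}\{\operatorname{Binomial}(29,1/2)\le19\}\approx0.969 .
$$

When they are, every component is fitted on the boundary and $D=15$. A 95% region of the kind described above asserts $D<3$. With $d$ covariates the same thing happens for sample sizes up to nearly $2d$, so $D$ can be nearly $d$.

### 2.2. A Rare Events Example

One might hope to keep the criterion of [8] and replace $\alpha$ by a smaller number depending on $d$. In logistic regression this fails already for the quadratic model of [8, Section 2.2]. The example is of the type used in [2].

Let the covariate take the values $1,\dots,n$, and let every success probability be $1/n$. With probability at least $1/e$ there is exactly one success. A quadratic then separates the data, and the probability of the observed data is at most $1/n$. So when $\alpha<1/e$, no positive cutoff works for all $n$.

This is why we work with $D$. In Poisson regression, bounding $D$ is the same as changing the cutoff.

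### 2.3. A Poisson Regression Example

Fit a polynomial of degree $d-1$ to the log means of Poisson counts at the points $1,\dots,n$. Suppose all the true means equal $\mu$. Let $S$ be the set of points with positive counts, so each point is in $S$ with probability $p=1-e^{-\mu}$.

Scan from left to right, and mark $i$ if $i\in S$ and $i-1$ is not marked. To a marked $i$ attach the factor $(t-i)(t-i-1)$ if $i+1\in S$, and the factor $(t-i)^2$ otherwise. The product of these factors vanishes on $S$ and is positive at all other integers. If its degree is less than $d$, its negative is a direction of recession, and every zero count has fitted mean zero.

About $np/(1+p)$ points are marked, so $n$ can be nearly $d(1+p)/(2p)$. Then

$$
D\approx n(1-p)\mu\approx d\,\frac{1-p^2}{2p}\log\frac1{1-p}.
$$

Very small means give $d/2$. Somewhat larger means give more, because adjacent positive counts can share a quadratic factor. The maximum $\kappa d$ occurs near $p=0.307$, that is, near $\mu=0.37$.

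## 3. Theory

All proofs are in the appendix.

### 3.1. Distance from the Boundary

Let the model matrix have rows $a_1,\dots,a_n\in\mathbb R^d$. It is in *general position* if every set of at most $d$ rows is linearly independent. The responses $Y_i$ are independent. They are either Bernoulli with means $\mu_i\in(0,1)$ or Poisson with means $\mu_i>0$.

By [8, Theorem 3 and Sections 3.10–3.11], $\delta$ is a direction of recession for data $y$ exactly when

- in the logistic case, $(2y_i-1)\langle a_i,\delta\rangle\ge0$ for all $i$;
- in the Poisson case, $\langle a_i,\delta\rangle\le0$ for all $i$, with equality when $y_i>0$.

Let $J(y)$ be the set of $i$ such that $\langle a_i,\delta\rangle\ne0$ for some direction of recession. These are the components that the limiting conditional model (LCM) fixes at their observed values. The set is empty exactly when the maximum likelihood estimate exists. Define

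$$
D=\sum_{i\in J(Y)}|Y_i-\mu_i|.
$$

The probability that an independent replicate agrees with $Y$ on $J(Y)$ is $e^{-D}$ in the Poisson case. In the logistic case it is $\prod_{i\in J(Y)}(1-|Y_i-\mu_i|)\le e^{-D}$. Hence the region in [8, equation (23)] can contain the true parameter only if $D<\lambda$.

### 3.2. Lower Bounds

**Theorem 1.** *For each $\eta\in(0,1)$ there is a constant $C$ such that, for all large $d$, the following exist.*

(a) *A logistic regression with $d$ parameters, model matrix in general position, and a parameter value at which $\operatorname{pr}(D\ge d-C\sqrt d)\ge1-\eta$.*

(b) *A Poisson regression with $d$ parameters, model matrix in general position, and a parameter value at which $\operatorname{pr}(D\ge\kappa d-C\sqrt d)\ge1-\eta$.*

Thus, for fixed $\alpha$, the probability that the region of [8] is reported and misses the truth can be arbitrarily close to one. The theorem also limits every replacement. In these models, any confidence region with coverage $1-\alpha$ must, with probability at least $1-\alpha-\eta$, contain a mean vector at least the stated distance from the observed values on $J(Y)$.

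### 3.3. A Weighted Upper Bound Theorem

Let $b_i$, $i\in V$, be finitely many vectors in a real vector space. Call $\sigma\subseteq V$ an *exposed simplex* if the $b_i$ with $i\in\sigma$ are linearly independent, and some linear functional vanishes on them and is strictly positive at every $b_j$ with $j\notin\sigma$.

Linear independence lets us adjust the values of the functional on $\sigma$ separately. Hence subsets of exposed simplices are exposed simplices, and an exposed simplex remains one when the vectors are slightly perturbed. A *complex* is a nonempty family of sets closed under taking subsets.

**Theorem 2.** *Let $K$ be a complex of exposed simplices for vectors in a space of dimension $d$. Let $S$ contain each $i\in V$ independently with probability $p_i\in(0,1)$. Then*

$$
E\Bigl(\,\sum_{i\in S}\frac2{1+p_i}\Bigm| S\in K\Bigr)\le d. \tag{2}
$$

Linear independence alone gives (2) with each summand replaced by one. The construction of Section 2.3 shows that the summand $2/(1+p)$ cannot be increased at any $p$. The event $S\in K$ may have very small probability, which is what allows us to apply (2) inside each possible LCM.

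### 3.4. Random Cells of an Arrangement

Call a sign vector $s\in\{+,-\}^V$ a *cell* if some linear functional has sign $s_i$ at $b_i$ for every $i$. Given positive numbers $w_i(+)$ and $w_i(-)$, the *weight* of a sign vector on any subset of $V$ is the product of its $w_i(s_i)$.

Let $Z$ be the total weight of the cells. Among sign vectors on $V\setminus\{i\}$, let $A_i$ be the total weight of those that extend to a cell in both ways, and $B_i$ the total weight of those that do so in exactly one way. Put

$$
h_i=\frac{w_i(+)\,w_i(-)}{w_i(+)+w_i(-)}.
$$

**Theorem 3.** *Suppose the $b_i$ lie in a space of dimension $m$.*

(a) *We have $2\sum_ih_iA_i\le mZ$.*

(b) *If the $b_i$ span the space, then $\sum_ih_iB_i\le(|V|-m)Z$.*

Part (a) will control the components of a logistic regression that the LCM fixes. Part (b) will control the others.

### 3.5. Matching Upper Bounds

The next two theorems hold for arbitrary means. In particular they allow offsets, and the regression model need not be correct.

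**Theorem 4.** *For Bernoulli responses, any model matrix with $d$ columns, and $0<\epsilon<1$,*

$$
E\prod_{i\in J(Y)}\bigl(1+\epsilon|Y_i-\mu_i|\bigr)\le(1-\epsilon)^{-d}. \tag{3}
$$

*Consequently $D\le d+2\sqrt{d\lambda}+2\lambda$ with probability at least $1-\alpha$.*

For Poisson responses, consider the rows $a_i$ with $i\notin J(y)$. Keep those that are linear combinations of the other such rows, and let $r(y)$ be the rank of the rows kept.

**Theorem 5.** *For Poisson responses, any model matrix with $d$ columns, and $0<\epsilon<1$,*

$$
E\Bigl\{e^{\epsilon D}(1-\epsilon)^{\kappa d+(1-\kappa)r(Y)}\Bigr\}\le1. \tag{4}
$$

*Consequently, with probability at least $1-\alpha$,*

$$
D\le\kappa d+(1-\kappa)r(Y)+\sqrt{2d\lambda}+\lambda. \tag{5}
$$

*If the model matrix is in general position, the term containing $r(Y)$ may be omitted from (5).*

Repeated rows of a Poisson model matrix can first be merged by adding their counts. This does not change $D$.

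**Corollary 6.** *Fix $\alpha\in(0,1)$. The smallest $w$ such that $\operatorname{pr}(D>w)\le\alpha$ for all logistic regressions with $d$ parameters, at all parameter values, is $d+O(\sqrt d)$. For Poisson regressions with model matrix in general position, it is $\kappa d+O(\sqrt d)$.*

### 3.6. Comparison with Earlier Work

The closest statistical bound we know is that of Chardon, Pathak and Zhivotovskiy [2]. They show that the worst-case quantile of the logistic log likelihood ratio has order $d\log(en/d)+\lambda$ when $n\ge d\ge3$. Since the log likelihood ratio is at least $D$, their upper bound gives $D\le d\log(en/d)+\lambda$ with probability $1-\alpha$. Theorem 4 removes the dependence on $n$ and has the best leading constant. Cover [4] and Candès and Sur [1] study when separation occurs, for fair labels and for Gaussian covariates respectively. Our question is how wrong the boundary fit is when it does occur.

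Section 2.3 uses the faces of cyclic polytopes, described by Gale [7]. When the $p_i$ are equal and $K$ is the whole boundary of a simplicial polytope, Theorem 2 follows from the nonnegativity and symmetry of the $h$-vector used by McMullen [13]. Kalai [11] proved an upper bound theorem for subcomplexes by changing to generic coordinates, and Wagner and Welzl [17] proved a continuous analogue. What Theorem 2 adds is a separate weight for each vertex.

With equal weights and distinct hyperplanes, Theorem 3(a) is the known bound of $2m$ on the average number of facets of a cell [6]. Its proof uses deletion and restriction as in [18]. The thinning arguments for Theorems 4 and 5 are in the style of Clarkson and Shor [3].

Our algebraic step, Lemma 7, combines van Kampen's obstruction [16] with the characteristic two anisotropy idea of Papadakis and Petrotou [15]. Its case of a single block is essentially contained in [14, Section 8]. We need one block for each weight. Block matrices of this kind appear in the balanced rigidity theory of [12]. We give a direct proof of the block version.

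## 4. Discussion

For Poisson regression in general position, the criterion of [8] survives with a new cutoff. Retain every parameter value that gives the observed zeros on $J(y)$ probability at least

$$
\alpha\exp\bigl(-\kappa d-\sqrt{2d\lambda}\bigr).
$$

This region has coverage at least $1-\alpha$, and $\kappa$ cannot be reduced. Unlike the region in [8], it does not hold the parameters of the LCM at their estimates. For logistic regression, the criterion itself has to change if the cutoff is to be free of $n$, and Theorem 4 supplies a replacement.

Our lower bounds concern the components in $J(y)$ jointly. They do not show that the interval for any one mean undercovers. Our upper bounds are conservative for small $d$, and we have not found the best coefficient of $\sqrt d$.

The main case left open is Poisson regression with model matrices far from general position, which includes hierarchical models for contingency tables. Theorem 5 applies to them, but $r(Y)$ can be close to $d$. So the worst-case constant over all Poisson model matrices lies in $[\kappa,1]$, and we do not know whether it equals $\kappa$.

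## Appendix A: Proofs

*Proof of Theorem 1.* Use the rows $a_i=(1,i,\dots,i^{d-1})$, which are in general position. Let $c$ be a large constant depending on $\eta$.

For (a), take $n=\lfloor2d-c\sqrt d\rfloor$ and all coefficients zero. The number of $i$ with $Y_i\ne Y_{i+1}$ is $\operatorname{Binomial}(n-1,1/2)$. By Chebyshev's inequality it is at most $d-1$ with probability at least $1-\eta$. In that case a polynomial with simple roots at the corresponding points $i+1/2$ separates the data, and $D=n/2$.

For (b), note that the function in (1) tends to $1/2$ and $0$ at the endpoints and exceeds $1/2$ at $p=0.3$. Let $p$ be a maximizer. Give every count the mean $\mu=-\log(1-p)$, and take

$$
n=\bigl\lfloor(1+p)(d-c\sqrt d)/(2p)\bigr\rfloor .
$$

Let $T$ be the number of points marked in Section 2.3. The probability $o_i$ that $i$ is marked satisfies $o_i=p(1-o_{i-1})$, with $o_0=0$. Summing gives $(1+p)ET\le np+p$, so $2ET\le d-c\sqrt d+1$.

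A run of $j$ consecutive elements of $S$ contributes $\lceil j/2\rceil$ to $T$. Hence changing the membership of one point changes $T$ by at most one, and $\operatorname{var}T\le n$ by the Efron–Stein inequality. So $2T\le d-1$ with probability at least $1-\eta/2$.

On that event $D=\mu(n-|S|)$. The variable $\mu(n-|S|)$ has mean $\kappa d-O(\sqrt d)$ and variance $O(d)$. Chebyshev's inequality finishes the proof. $\square$

For Theorem 2 we need some algebra. Partition $V$ into blocks $V_1,\dots,V_m$. Choose integers $k_i$ with $0\le2k_i\le|V_i|$, and put $k=\sum_ik_i$. Let $\xi$ be the $2k\times|V|$ block diagonal matrix whose $i$-th block is a $2k_i\times|V_i|$ array of independent indeterminates. Let $\mathbb F$ be the field of rational functions in these indeterminates over the field with two elements.

Grade $\mathbb F[x_v:v\in V]$ by the vector of degrees in the blocks, called the *multidegree*. Let $\mathcal I_K$ be the ideal generated by the monomials $x^\sigma=\prod_{v\in\sigma}x_v$ with $\sigma\notin K$. Let $\mathcal L$ be the ideal generated by the $2k$ linear forms $\ell_j=\sum_v\xi_{jv}x_v$. Both ideals are homogeneous for the multidegree.

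**Lemma 7.** *If $K$ is a complex of exposed simplices in a space of dimension less than $2k$, then every homogeneous polynomial of multidegree $(k_1,\dots,k_m)$ lies in $\mathcal I_K+\mathcal L$.*

*Proof.* Let $z$ be a linear functional on the polynomials of this multidegree that vanishes on those in $\mathcal I_K+\mathcal L$. We must show that $z=0$. Extend $z$ by zero to all other multidegrees, so that it vanishes on both ideals. Write $z_\sigma=z(x^\sigma)$. For $I\subseteq V$ of size $2k$, let $[I]$ be the minor of $\xi$ with columns $I$. Signs play no role in $\mathbb F$.

*Step 1: an invariant.* Let $c=(c_v)_{v\in V}$ be vectors in $\mathbb R^{2k-1}$ with all maximal minors nonzero. Each $I$ of size $2k$ carries a linear dependence that is unique up to scale and has no zero coefficient. Its signs split $I$ into parts $I^+$ and $I^-$. Define

$$
Q(c)=\sum_{|I|=2k}[I]\,z_{I^+}z_{I^-}.
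$$

We claim that $Q(c)$ does not depend on $c$.

The maximal minors are distinct irreducible polynomials in $c$. So, after its endpoints are moved slightly, the segment between two configurations meets their zero sets finitely often, and each time just one minor vanishes and changes sign. Suppose it is the minor of $W$, where $|W|=2k-1$.

At that moment $W$ carries a unique dependence, which splits it into $W^+$ and $W^-$. By Cramer's rule, only the sets $I=W\cup\{v\}$ are affected, and in each of them $v$ moves from one part to the other. The change in $Q$ is therefore

$$
\sum_{v\notin W}[W\cup\{v\}]\bigl(z_{W^+\cup\{v\}}z_{W^-}+z_{W^+}z_{W^-\cup\{v\}}\bigr). \tag{6}
$$

Expanding along the column $v$ shows that $\sum_{v\notin W}[W\cup\{v\}]x_v$ is a linear combination of the $\ell_j$. Since $z$ vanishes on $\mathcal L$, both halves of (6) are zero. This proves the claim.

*Step 2: the invariant is zero.* Embed the vectors $b_v$ in $\mathbb R^{2k-1}$ and perturb them into general position, keeping every member of $K$ an exposed simplex. If $z_{I^-}\ne0$, then $I^-\in K$ and $|I^-|=|I^+|=k$. Applying the functional that exposes $I^-$ to the dependence on $I$ gives a contradiction. Hence $Q=0$.

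Now order $V$ and take $c_v=(1,t_v,\dots,t_v^{2k-2})$ with $t_v$ increasing. Every dependence on $2k$ of these vectors alternates in sign. Let $I^o$ and $I^e$ be the elements of $I$ in odd and even positions, and define

$$
\mathcal B(z,z')=\sum_{|I|=2k}[I]\,z_{I^o}z'_{I^e}.
$$

We have shown that $\mathcal B(z,z)=0$.

*Step 3: a formula for the invariant.* We show that every functional $z$ on forms of total degree $k$ that vanishes on those in $\mathcal L$ satisfies

$$
\mathcal B(z,z)=\sum_\pi\Bigl(\prod_{j=1}^{2k}\xi_{j,\pi(j)}\Bigr)\,z\bigl(x^{g(\pi)}\bigr)^2. \tag{7}
$$

Here $\pi$ runs over the maps $\{1,\dots,2k\}\to V$ whose fibers all have even size, and $g(\pi)$ is the exponent vector with entries $|\pi^{-1}(v)|/2$.

Because $\mathbb F$ is infinite, these functionals are spanned by the evaluations $e_u$ at points $u\in\ker\xi$. For $u,u'\in\ker\xi$, let $P$ be the alternating matrix with $P_{vw}=u_vu'_w$ for $v<w$. In characteristic two a Pfaffian is the unsigned sum over perfect matchings, and

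$$
\operatorname{Pf}(P_I)=\prod_{v\in I^o}u_v\prod_{v\in I^e}u'_v.
$$

Indeed, the term of a matching depends only on its set of left endpoints. The number of matchings with given left endpoints is the product, over the right endpoints, of the number of pairs open on arrival there. This product has a factor two unless left and right endpoints alternate.

The minor summation formula [10] states that $\operatorname{Pf}(\xi P\xi^T)=\sum_I[I]\operatorname{Pf}(P_I)$. Thus $\mathcal B(e_u,e_{u'})=\operatorname{Pf}\omega(u,u')$, where

$$
\omega_{ij}(u,u')=\sum_{v<w}u_vu'_w(\xi_{iv}\xi_{jw}+\xi_{jv}\xi_{iw}).
$$

We have

$$
\omega_{ij}(u,u')+\omega_{ij}(u',u)=\ell_i(u)\ell_j(u')+\ell_j(u)\ell_i(u')=0.
$$

So $\mathcal B$ is symmetric on the span of the $e_u$. Both sides of (7) are therefore additive in $z$ and homogeneous of degree two, and it suffices to check (7) for $z=e_u$. In that case

$$
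\omega_{ij}(u,u)=\ell_i(u)\ell_j(u)+\sum_vu_v^2\xi_{iv}\xi_{jv}=\sum_vu_v^2\xi_{iv}\xi_{jv}.
$$

Expand the Pfaffian. A map $\pi$ occurs once for each perfect matching on whose pairs it is constant. The number of these is $\prod_v(2g_v-1)!!$, which is odd. This proves (7).

*Step 4: conclusion.* The nonzero products $\prod_j\xi_{j,\pi(j)}$ are distinct squarefree monomials in the indeterminates. Such monomials are linearly independent over the subfield of squares in $\mathbb F$. Since $\mathcal B(z,z)=0$, it follows that $z(x^{g(\pi)})=0$ whenever $\pi$ respects the blocks. Every monomial of multidegree $(k_1,\dots,k_m)$ arises from such a $\pi$, so $z=0$. $\square$

*Proof of Theorem 2.* Write $V=\{1,\dots,m\}$ and $\rho_i=\operatorname{pr}(i\in S\mid S\in K)$. Since $K$ is closed under subsets, $\rho_i\le p_i$. Suppose (2) fails, and choose $\gamma\in(0,1)$ with

$$
2\gamma\sum_i\frac{\rho_i}{1+p_i}>d.
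$$

Take the direct sum of $\nu$ copies of the configuration, which has dimension $\nu d$. Let $K_\nu$ consist of the unions of one member of $K$ from each copy. These are exposed simplices. Let block $i$ consist of the $\nu$ copies of $i$, and put

$$
k_i=\lfloor\nu\gamma\rho_i/(1+p_i)\rfloor .
$$

Then $2k_i\le\nu$, and $2\sum_ik_i>\nu d$ for large $\nu$. So Lemma 7 applies to $K_\nu$.

Let $R=\mathbb F[x]/\mathcal I_{K_\nu}$. From any homogeneous basis of $R$, draw an element with probability proportional to $\prod_ip_i^{s_i}$, where $s$ is its multidegree. The total weight is finite because each $p_i<1$. The law of $s$ does not depend on the basis. We compare two bases.

The first consists of the monomials in $x$ with support in $K_\nu$. Here the $\nu$ copies are independent. In each copy the support has the law of $S$ given $S\in K$, and a positive exponent of $x_i$ is geometric with mean $1/(1-p_i)$. Hence, as $\nu\to\infty$,

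$$
s_i/\nu\to\rho_i/(1-p_i)\quad\text{in probability}. \tag{8}
$$

For the second, complete the $2k_i$ forms $\ell_j$ of each block to a basis of the linear forms in that block. Use these bases as new variables, calling the $\ell_j$ *inner* and the others *outer*. Order the monomials in the new variables by total outer degree, breaking ties lexicographically. The monomials that are not leading monomials of elements of $\mathcal I_{K_\nu}$ form a homogeneous basis $\mathcal M$ of $R$, which is closed under division.

By Lemma 7, a monomial of multidegree $(k_1,\dots,k_m)$ in the outer variables alone is congruent modulo $\mathcal I_{K_\nu}$ to a combination of monomials of smaller outer degree. So it is not in $\mathcal M$. It follows that

$$
\text{every member of }\mathcal M\text{ has outer degree less than }k_i\text{ in some block }i. \tag{9}
$$

Such a block must have $\rho_i>0$.

The exponents of a random member of $\mathcal M$ are independent geometric variables, with mean $p_i/(1-p_i)$ in block $i$, conditioned on a decreasing event. By Harris's inequality [9], this conditioning cannot raise the probability of an increasing event. So with probability tending to one, the inner degree in block $i$ is at most $2k_ip_i/(1-p_i)+o(\nu)$. By (8), the outer degree in block $i$ is then at least

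$$
\frac{\nu\rho_i-2k_ip_i}{1-p_i}-o(\nu)\ \ge\ k_i+\nu(1-\gamma)\rho_i-o(\nu).
$$

This exceeds $k_i$ in every block with $\rho_i>0$, contradicting (9). $\square$

*Proof of Theorem 3.* If there is no cell, then $Z$ and all the $A_i$ and $B_i$ vanish. So assume there is one, in which case no $b_i$ is zero.

(a) Replacing $b_i$ by $-b_i$ where necessary, and using continuity in the weights, we may assume $w_i(+)>w_i(-)$. Order $V$. For a word $s\in\{+,-,0,*\}^V$, let $\chi(s)$ be the indicator of the following two conditions.

1. Some linear functional has sign $s_i$ at $b_i$ whenever $s_i\ne*$.
2. Whenever $s_i\in\{0,*\}$, the vector $b_i$ is not in the span of the $b_j$ with $j<i$ and $s_j=0$.

Fix all letters but the $i$-th, and suppose those after position $i$ are all $+$ or $-$. As a function of the $i$-th letter,

$$
\chi(+)+\chi(-)=\chi(0)+\chi(*). \tag{10}
$$

To see this, note that all four terms vanish if $b_i$ is in the span of the earlier zeros, or if the conditions on the other letters fail. Otherwise those letters define a nonempty relatively open convex cone of functionals, on which evaluation at $b_i$ is not identically zero. If it takes both signs there, both sides of (10) equal two. If not, both equal one.

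Applying (10) at each position in increasing order gives

$$
Z=\sum_{s\in\{+,0,*\}^V}\chi(s)\prod_j\tilde w_j(s_j), \tag{11}
$$

where $\tilde w_j(+)=w_j(+)-w_j(-)$ and $\tilde w_j(0)=\tilde w_j(*)=w_j(-)$. This is a polynomial identity in the weights.

Let $Z_i(0)$ and $Z_i(*)$ be the parts of this sum with $s_i=0$ and $s_i=*$, with the $i$-th factor omitted. Setting $w_i(\pm)=1$ in (11) gives

$$
2A_i+B_i=Z_i(0)+Z_i(*).
$$

Also, $A_i+B_i$ is the total weight of the cells after $b_i$ is removed. By (11) for that smaller configuration, it is at least $Z_i(*)$. Hence $A_i\le Z_i(0)$.

Put $p_i=w_i(-)/w_i(+)$. Then $h_i=\tilde w_i(0)/(1+p_i)$, so

$$
2\sum_ih_iA_i\le\sum_{s\in\{+,0,*\}^V}\chi(s)\prod_j\tilde w_j(s_j)\sum_{i:s_i=0}\frac2{1+p_i}.
$$

Fix the set $X$ of starred positions. The zero sets of the words with $\chi=1$, if there are any, form a complex of exposed simplices for $(b_i)_{i\notin X}$. Moreover $\tilde w_i(0)/\tilde w_i(+)=p_i/(1-p_i)$. By Theorem 2, the weighted average of the inner sum over these words is at most $m$. Summing over $X$ and using (11) proves (a).

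(b) Normalize so that $w_i(+)+w_i(-)=1$, and draw a cell $s$ with probability proportional to its weight. Let $u_i=1$ if changing $s_i$ alone gives another cell, and let $u_i=w_i(s_i)$ otherwise. Then $h_iB_i/Z=E(1-u_i)$. So we must show that $E\sum_iu_i\ge m$.

Group the $b_i$ into classes of parallel vectors. Call a class a *wall* of $s$ if changing all its signs gives another cell. The closure of the cone of functionals with signs $s$ is pointed and has dimension $m$. It therefore has at least $m$ facets, so $s$ has at least $m$ walls. It suffices to show that the sum of the $u_i$ over a class has conditional mean at least one, given that the class is a wall.

For a class of size one this is immediate. For a class of size $c\ge2$, condition also on the signs outside it. The signs inside then follow one of two opposite patterns. Let $q_1,\dots,q_c$ be the weights of the signs in the first pattern, labelling the patterns so that $T=\sum_jq_j\le c/2$. We need

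$$
(T-1)\prod_jq_j+(c-T-1)\prod_j(1-q_j)\ge0.
$$

If $T\ge1$, both terms are nonnegative. If $T<1$, then $1-q_j\ge q_{j+1}$ with indices taken cyclically, so the second product is at least the first. Since $c-T-1\ge1-T$, the inequality holds again. $\square$

*Proof of Theorem 4.* Encode the data by the signs $s_i$ of $2y_i-1$. Allow a third letter $*$, meaning that the observation is discarded. Let $U(s)$ be the largest subspace contained in the cone generated by the vectors $s_ia_i$ with $s_i\ne*$. When nothing is discarded, polarity gives $J(y)=\{i:a_i\notin U(s)\}$.

Fix a subspace $U$ spanned by rows. Put $r=\dim U$ and $J=\{i:a_i\notin U\}$. The largest subspace in a polyhedral cone is an exposed face, generated by the generators it contains. So $U(s)=U$ if and only if

(i) the retained signs in $J$ form a cell for the corresponding rows in $\mathbb R^d/U$, and

(ii) the retained vectors $s_ia_i$ with $i\notin J$ generate $U$ as a cone.

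Put $v_i=\mu_i(1-\mu_i)$. For $|t|\le\epsilon$, use the weights

$$
w_i(+)=\mu_i+tv_i,\qquad w_i(-)=1-\mu_i+tv_i .
$$

For these weights,

$$
h_i=v_i\,\frac{1+t+t^2v_i}{1+2tv_i}\ge v_i\min(1,1+t). \tag{12}
$$

Let $\Phi(t)$ be the total weight of the words on $J$ that satisfy (i), with $w_i(*)=(\epsilon-t)v_i$. Differentiating at position $i$ produces $v_i\{\chi(+)+\chi(-)-\chi(*)\}$, where $\chi$ now indicates (i). Since $a_i\notin U$, the expression in braces is one if both signs satisfy (i), and zero otherwise. Apply Theorem 3(a) for each set of discarded positions, sum over these sets with their weights, and use (12). This gives

$$
\Phi'(t)\le\frac{d-r}{2\min(1,1+t)}\,\Phi(t).
$$

Integrating, and using $e^\epsilon\le(1-\epsilon)^{-1}$, we obtain

$$
\Phi(\epsilon)\le(1-\epsilon)^{-(d-r)}\Phi(-\epsilon). \tag{13}
$$

For $-\epsilon\le t\le0$, let $\Psi(t)$ be the total weight of the words on the complement of $J$ that satisfy (ii), with $w_i(*)=-2tv_i$. Differentiating at position $i$ produces $v_i\{\chi(+)+\chi(-)-2\chi(*)\}$, where $\chi$ indicates (ii).

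If $\chi(*)=1$, both signs satisfy (ii). If $\chi(*)=0$, some nonzero functional on $U$ is nonnegative on the other retained vectors. It is also nonnegative on one of $\pm a_i$, so at most one sign satisfies (ii). Thus the expression in braces indicates that exactly one sign satisfies (ii).

Fix the retained set $V$. If its rows do not span $U$, it contributes nothing. Otherwise (ii) holds exactly when the rows have a linear dependence with signs $s_i$, $i\in V$. These sign vectors are the cells for the coordinate functionals on the space of dependences. That space has dimension $|V|-r$, and the coordinate functionals span its dual. Theorem 3(b) and (12), summed over $V$, give $\Psi'(t)\le r\Psi(t)/(1+t)$. Hence

$$
\Psi(0)\le(1-\epsilon)^{-r}\Psi(-\epsilon). \tag{14}
$$

The event $U(s)=U$ contributes $\Phi(\epsilon)\Psi(0)$ to the left side of (3). At $t=-\epsilon$, both systems of weights give the star weight $2\epsilon v_i$. They then define one product probability law on $\{+,-,*\}^n$, which does not depend on $U$. Under this law, $\Phi(-\epsilon)\Psi(-\epsilon)$ is the probability that $U(s)=U$. Multiplying (13) by (14) and summing over $U$ proves (3).

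Finally, $(1+\epsilon)^x\le1+\epsilon x$ for $0\le x\le1$. For $w>d$, take $\epsilon=(w-d)/(w+d)$. Markov's inequality gives

$$
\operatorname{pr}(D\ge w)\le(1+\epsilon)^{-w}(1-\epsilon)^{-d}\le\exp\Bigl\{-\frac{(w-d)^2}{2(w+d)}\Bigr\},
$$

where we used $(1+\epsilon)\log(1+\epsilon)+(1-\epsilon)\log(1-\epsilon)\ge\epsilon^2$. At $w=d+2\sqrt{d\lambda}+2\lambda$ the right side is at most $e^{-\lambda}$. $\square$

*Proof of Theorem 5.* Call a set of indices a *face* if it is the zero set of a linear functional that is nonnegative on all rows. Intersections of faces are faces. Let $\operatorname{cl}(S)$ be the smallest face containing $S$. For $S=\{i:Y_i>0\}$, it is the complement of $J(Y)$.

Define the *core* of a face to be the set of its indices whose rows lie in the span of its other rows. Let $F(Y)$ be the core of $\operatorname{cl}(S)$, so that $r(Y)$ is its rank. For a face $F$, let $K_F$ be the complex of exposed simplices for the rows outside $F$, taken modulo the span of the rows in $F$.

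We claim that $F(Y)$ is always a face equal to its own core, and that for any such face $F$,

$$
F(Y)=F\quad\Longleftrightarrow\quad\operatorname{cl}(S\cap F)=F\ \text{ and }\ S\setminus F\in K_F. \tag{15}
$$

Moreover $\operatorname{cl}(S)=F\cup S$ when (15) holds.

Suppose the right side holds. The exposing functional shows that $F\cup S$ is a face, so it equals $\operatorname{cl}(S)$. Its core is $F$, because the rows in $S\setminus F$ are independent modulo those in $F$.

Conversely, let $G=\operatorname{cl}(S)$ have core $F$, and let $f$ be a functional that is nonnegative on the rows with zero set $G$. For each $i\in G\setminus F$, choose a functional $g_i$ that equals one at $a_i$ and zero at the other rows in $G$. Adding a small positive multiple of $g_i$ to $f$ shows that $G\setminus\{i\}$ is a face. Hence $i\in S$, and $F$ is a face. The $g_i$ also show that all dependences in $G$ are supported in $F$. So $F$ is its own core, and $S\setminus F=G\setminus F\in K_F$.

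Now let $h$ be nonnegative on the rows and zero on $S\cap F$. For large $C$, the functional $h-\sum_{i\in G\setminus F}h(a_i)g_i+Cf$ is nonnegative on the rows and zero on $S$, hence zero on $G$. It agrees with $h$ on $F$, so $h$ vanishes on $F$. Thus $\operatorname{cl}(S\cap F)=F$, and the claim is proved.

Fix such an $F$, of rank $r$. Let $\operatorname{pr}_t$ refer to means $t\mu_i$, and for $1-\epsilon\le t\le1$ define

$$
\Psi(t)=\operatorname{pr}_t\{\operatorname{cl}(S\cap F)=F\},\qquad
\Phi(t)=\sum_{\sigma\in K_F}\ \prod_{i\in\sigma}(1-e^{-t\mu_i})\prod_{i\notin F\cup\sigma}e^{-(1-\epsilon)\mu_i}.
$$

By (15),

$$
E\{e^{\epsilon D};F(Y)=F\}=\Psi(1)\Phi(1),\qquad
\operatorname{pr}_{1-\epsilon}\{F(Y)=F\}=\Psi(1-\epsilon)\Phi(1-\epsilon). \tag{16}
$$

Rank increases strictly along a chain of faces. So when $\operatorname{cl}(S\cap F)=F$, some subset of $S\cap F$ with at most $r$ elements already has closure $F$. Thin the counts by keeping each unit independently with probability $1-\epsilon$. That subset survives with probability at least $(1-\epsilon)^r$. Therefore

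$$
\Psi(1)\le(1-\epsilon)^{-r}\Psi(1-\epsilon). \tag{17}
$$

Next, $\Phi'(t)/\Phi(t)$ is the mean of $\sum_{i\in\sigma}\mu_i/(e^{t\mu_i}-1)$ under a product law conditioned on $K_F$. The inclusion probabilities $p_i$ of that law satisfy

$$
\frac{p_i}{1-p_i}=(1-e^{-t\mu_i})e^{(1-\epsilon)\mu_i}\le e^{t\mu_i}-1.
$$

So $p_i\le\bar p_i$, where $\bar p_i=1-e^{-t\mu_i}$. By (1),

$$
\frac{t\mu_i}{e^{t\mu_i}-1}=\frac{1-\bar p_i}{\bar p_i}\log\frac1{1-\bar p_i}\le\frac{2\kappa}{1+\bar p_i}\le\frac{2\kappa}{1+p_i}.
$$

Theorem 2 in dimension $d-r$ now gives $\Phi'(t)/\Phi(t)\le\kappa(d-r)/t$. Hence

$$
\Phi(1)\le(1-\epsilon)^{-\kappa(d-r)}\Phi(1-\epsilon). \tag{18}
$$

Combining (16), (17) and (18), and summing over $F$, proves (4).

Put $\tilde d=\kappa d+(1-\kappa)r(Y)$, which is at most $d$. Use Markov's inequality in (4), together with $-\log(1-\epsilon)\le\epsilon+\epsilon^2/\{2(1-\epsilon)\}$. With probability at least $1-\alpha$,

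$$
D\le\tilde d+\frac{d\epsilon}{2(1-\epsilon)}+\frac\lambda\epsilon .
$$

The choice $\epsilon/(1-\epsilon)=\sqrt{2\lambda/d}$ gives (5).

Finally, if $D>0$, the rows outside $J(Y)$ lie in a hyperplane. In general position they are then linearly independent, so $r(Y)=0$. $\square$

*Proof of Corollary 6.* The upper bounds are Theorems 4 and 5. The lower bounds are Theorem 1 with $\eta<1-\alpha$. $\square$

## References

[1] Candès, E. J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.* **48** 27–42.

[2] Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

[3] Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* **4** 387–421.

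[4] Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* **14** 326–334.

[5] Eck, D. J. and Geyer, C. J. (2018). Computationally efficient likelihood inference in exponential families when the maximum likelihood estimator does not exist. arXiv:1803.11240.

[6] Fukuda, K., Saito, S., Tamura, A. and Tokuyama, T. (1991). Bounding the number of $k$-faces in arrangements of hyperplanes. *Discrete Appl. Math.* **31** 151–165.

[7] Gale, D. (1963). Neighborly and cyclic polytopes. *Proc. Sympos. Pure Math.* **7** 225–232.

[8] Geyer, C. J. (2009). Likelihood inference in exponential families and directions of recession. *Electron. J. Stat.* **3** 259–289. Numbering follows arXiv:0901.0455.

[9] Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* **56** 13–20.

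[10] Ishikawa, M. and Wakayama, M. (1995). Minor summation formula of Pfaffians. *Linear Multilinear Algebra* **39** 285–305.

[11] Kalai, G. (1991). The diameter of graphs of convex polytopes and $f$-vector theory. In *Applied Geometry and Discrete Mathematics* 387–411. Amer. Math. Soc.

[12] Kalai, G., Nevo, E. and Novik, I. (2013). Bipartite rigidity. arXiv:1312.0209.

[13] McMullen, P. (1970). The maximum numbers of faces of a convex polytope. *Mathematika* **17** 179–184.

[14] *Of links and rings* (2026). Preprint, arXiv:2612.37506.

[15] Papadakis, S. A. and Petrotou, V. (2020). The characteristic 2 anisotropicity of simplicial spheres. arXiv:2012.09815.

[16] van Kampen, E. R. (1933). Komplexe in euklidischen Räumen. *Abh. Math. Sem. Univ. Hamburg* **9** 72–78.

[17] Wagner, U. and Welzl, E. (2001). A continuous analogue of the upper bound theorem. *Discrete Comput. Geom.* **26** 205–219.

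[18] Zaslavsky, T. (1975). Facing up to arrangements: face-count formulas for partitions of space by hyperplanes. *Mem. Amer. Math. Soc.* **154**.
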